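# The Limit of Convex Penalties for Learning Multivariate Bernoulli Graph Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structure Lasso (SLasso) estimates the conditional log odds ratios of a multivariate Bernoulli model and selects its interactions in one penalized likelihood fit. Its consistency requires an irrepresentable condition. We ask how much an arbitrary convex penalty can gain. The number $K$ of nodes is fixed as the sample grows, the feature space is finite dimensional with bounded basis functions, and the penalty does not depend on the sample.

Already on three nodes, no convex penalty consistently estimates both the graph and the log odds ratios of every model, even with the best data-dependent tuning parameter.

We then find the limit near zero-field Ising models of degree at most $d$ with couplings at most $\alpha/d$, for large $d$ and any $K>d$. If $\alpha>1$, every convex penalty misestimates, or adds a false interaction to, some model in each neighborhood of this class. If $\alpha<1$, a convex penalty built from the entropy recovers the parameters and the hierarchical structure on a neighborhood of the class, whose size may depend on $K$. In contrast, without features and for large $K$, SLasso fails in every neighborhood at $\alpha=5/K$, whatever its positive weights.

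## 1 Overview

An undirected graphical model for binary responses $Y=(Y_1,\dots,Y_K)$ with features $X$ can be parameterized by conditional log odds ratios $f^\omega(X)$, one for each nonempty set $\omega$ of nodes. Their zero pattern determines the graph. Ding, Wahba and Zhu (2011) [4] and Ding (2012) [3] proposed SLasso to learn the functions and the pattern together. Theorems 4.4 and 4.6 of [3] show that its success is governed by an irrepresentable condition, as in Zhao and Yu (2006) [15]. That condition involves the groups, their weights and the coding of the responses. One might therefore hope to remove it by designing a better penalty.

Similar conditions appear in Ravikumar et al. (2010) [11] for $\ell_1$-penalized logistic regression and in Nardi and Rinaldo (2012) [10] for the log-linear group lasso. Zhao et al. (2024) [14] proposed further hierarchical penalties for categorical responses with features.

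The closest negative results concern a given penalty. Bento and Montanari (2009) [1] showed that $\ell_1$-penalized logistic regression succeeds on graphs of degree $d$ for couplings below $c/d$ and can fail above $C/d$. They observed that the failure is related to the phase transition but does not coincide with it. Lee et al. (2015) [8] bounded the success probability by $1/2$ for a decomposable penalty that violates its irrepresentable condition, and we borrow their use of the symmetry of the noise. Celentano and Montanari (2022) [2] treated general convex penalties, but for squared error in high dimensional linear regression.

We prove a lower bound for all convex penalties at once and construct a penalty that matches it. In the worst case over graphs of degree $d$, the best convex penalty stops working at coupling $(1+o(1))/d$. To first order, this is the uniqueness threshold $\operatorname{artanh}(1/(d-1))$ of the Ising model. We know of no earlier threshold for this whole class of estimators.

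Section 2 defines the problem and Section 3 develops the two constructions. Section 4 contains the theorems and Section 5 discusses their scope. The lemmas are proved in Appendix A.

## 2 Multivariate Bernoulli Models and Penalized Likelihood

### 2.1 Formulation

Let $\Omega=\{1,\dots,K\}$ and fix the law of $X$. Let $\psi_0=1,\psi_1,\dots,\psi_p$ be bounded functions that are linearly independent in $L^2$. The case $p=0$ has no features. The model is

$$P_f(Y=y\mid X=x)=\exp\Big\{\sum_{\emptyset\ne\omega\subseteq\Omega}f^\omega(x)\,y^\omega-b(f(x))\Big\},\qquad y^\omega=\prod_{i\in\omega}y_i,$$

where $y\in\{0,1\}^K$ and each $f^\omega$ is in the span of the $\psi_l$. We identify $f$ with the function $\sum_\omega f^\omega(x)y^\omega$, modulo functions of $x$ alone. The parameter space is $\mathcal F$, and $\|\cdot\|$ is the Euclidean norm of the coefficients.

Let $L_n$ be the average negative log likelihood of $n$ independent observations. The Fisher inner product is

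$$\langle g,h\rangle_f=E\,\operatorname{Cov}_f(g,h\mid X),$$

and $\perp_f$ denotes orthogonality in it. The Hessian $\nabla^2L_n(f)$ converges to this form uniformly on compact sets. At the true parameter, $\sqrt n\,\nabla L_n$ is asymptotically centered normal with this covariance.

As in [3], the *cover* $\mathcal A(f)$ consists of the nonempty subsets of the sets $\omega$ with $f^\omega\neq0$. Each cover $\mathcal A$ defines a *hierarchical subspace*

$$V_{\mathcal A}=\{g:g^\omega=0\text{ for all }\omega\notin\mathcal A\}.$$

An estimate $\hat f$ of $f$ has a *false interaction* if $\hat f^\omega\ne0$ for some $\omega\notin\mathcal A(f)$ with $|\omega|\ge2$. When the true graph has no triangle, this is the same as having a false edge.

Put $\sigma_i=2y_i-1$. Let $W\subseteq\mathcal F$ be the space of pairwise models, which have no term of order above two. Let $W_0\subset W$ consist of the zero-field Ising models $\sum_{i<j}\theta_{ij}\sigma_i\sigma_j$ with constant couplings, for which $f^{\{i,j\}}=4\theta_{ij}$. Define

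$$\mathcal Q_K(d,\alpha)=\Big\{f\in W_0:\ \max_{i,j}|\theta_{ij}|\le\alpha/d,\quad\max_i\sum_j|\theta_{ij}|\le\alpha\Big\}.$$

This compact convex set contains every zero-field model of degree at most $d$ with $|\theta_{ij}|\le\alpha/d$. Neighborhoods are taken in $\mathcal F$, so they allow small fields, feature effects and interactions of every order.

### 2.2 Learning and Obstructions

**Definition 2.1.** A penalty $J$ *learns* $f$ if, whenever $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$, the minimizer $\hat f_n$ of $L_n+\lambda_nJ$ satisfies $\hat f_n\to f$ in probability and $P_f(\mathcal A(\hat f_n)=\mathcal A(f))\to1$.

Our lower bounds allow the estimator more freedom. A function $J:\mathcal F\to\mathbb R\cup\{\infty\}$, not identically infinite, is *quasi-convex* if its sublevel sets are convex.

**Definition 2.2.** A finite set $\mathcal T\subset\mathcal F$ is an *obstruction* if there is $\eta>0$ such that every sequence of nonrandom quasi-convex penalties $J_n$ satisfies

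$$\limsup_{n\to\infty}\ \min_{f\in\mathcal T}P_f(\mathcal S_n(f))\le\tfrac12 .$$

Here $\mathcal S_n(f)$ is the event that, for some $\lambda>0$, some minimizer of $L_n+\lambda J_n$ lies within $\eta$ of $f$ and has no false interaction. Outer probability is used if needed.

No convex penalty learns all members of an obstruction, and no rule for choosing $\lambda$ repairs this. Convexity is preserved by linear maps, so a change of coding does not help either.

## 3 Geometry of Convex Penalties

### 3.1 Enclosing Families

For $f\in W$, let $V_f$ be the hierarchical subspace generated by all main effects and the edges of $f$.

**Definition 3.1.** A finite set $\mathcal T\subset W$ is *enclosing* if each $f\in\mathcal T$ has a nonzero $\nu\perp_fV_f$ such that $f+\nu$ lies in the interior, relative to $W$, of the convex hull of $\mathcal T$.

**Lemma 3.2.** *Every enclosing set is an obstruction.*

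*Proof.* See Appendix A.1.

The idea is to consider the member whose estimate has the largest penalty. Moving into the convex hull cannot increase the penalty, and half of the time this move improves the likelihood.

We build enclosing sets from symmetric graphs. Let $G$ be an edge-transitive graph on $U\subseteq\Omega$, with $m_1>0$ edges and $m_0>0$ non-edges inside $U$. Write $e_G=\sum_{ij\in G}\sigma_i\sigma_j$, and let $e_T$ be the same sum over all pairs in a set $T$. Under the model $ae_G$, with $a>0$, let $\Delta(a)$ be the average of $E\sigma_i\sigma_j$ over edges minus its average over non-edges inside $U$.

The *symmetries* are the maps generated by permutations of $\Omega$ and flips $\sigma_i\mapsto-\sigma_i$. Let $\mathcal B$ be the convex hull of the images of $ae_G$. Averaging over permutations of $U$ and over suitable flips gives

$$\pm a\sigma_i\sigma_j\in\mathcal B\quad(i\ne j),\qquad\bar a\,e_T\in\mathcal B\quad(T\subseteq U),\qquad\bar a=\frac{a\,m_1}{m_0+m_1}.\tag{3.1}$$

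In particular, $t\mathcal B\subset\operatorname{int}\mathcal B$ for $0\le t<1$, with the interior taken in $W_0$.

**Lemma 3.3.** *Suppose that*

1. *$\Delta'(a)<0$;*
2. *$e_T/(|T|-1)\in\operatorname{int}\mathcal B$ for $T=U$ and, if $p\geq1$, also for $T=U\setminus\{c\}$ with some $c\in U$.*

*Then there is an enclosing set consisting of the images of $ae_G$ and of pairwise models of degree less than $|U|$ whose graphs are empty or stars. The latter models can be taken arbitrarily close to $0$.*

*Proof.* See Appendix A.2.

**Example 3.4.** Let $G$ be the path on three nodes. Then $\Delta(a)=\tanh a-\tanh^2a$, which has negative derivative when $\tanh a>1/2$. Also $\bar a=2a/3$. By (3.1), both conditions hold for $a>1$. If $p=0$, they hold for $a>3/4$.

**Lemma 3.5.** *Fix $r\ge2$ and $t>1$. Let $u>0$ solve $u=\tanh(tu)$ and put $q=1-u^2$. For the complete $r$-partite graph with parts of size $m$,*

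$$\lim_{m\to\infty}m\,\Delta\Big(\frac{t}{(r-1)m}\Big)=\Psi(t):=\frac{tq^2}{r-1+tq}.$$

*Proof.* See Appendix A.3.

### 3.2 The Entropy Penalty

Let $D(f,g)=E\,\mathrm{KL}\big(P_f(\cdot\mid X)\,\|\,P_g(\cdot\mid X)\big)$. Differentiation gives

$$\nabla_fD(f,g)\,\nu=\langle f-g,\nu\rangle_f.\tag{3.2}$$

The function $R(f)=D(f,0)$ is the negative conditional entropy plus a constant. By (3.2), its derivative vanishes in every direction Fisher-orthogonal to a subspace containing $f$. Thus, to first order, the bias caused by $R$ creates no false interaction.

However, $R$ is not globally convex in $f$. With bars denoting centering given $X$,

$$\nabla^2R(f)[g,g]=E_f\big[\bar g^2(1+\bar f)\big]=\frac{d}{d\beta}\Big\{\beta\langle g,g\rangle_{\beta f}\Big\}\Big|_{\beta=1}.\tag{3.3}$$

**Lemma 3.6.** *For $0<\alpha<1$ there is $d_0(\alpha)$ such that, for all $d\ge d_0$, all $K$ and all $f\in\mathcal Q_K(d,\alpha)$, the form $\nabla^2R(f)$ is positive definite on $W_0$.*

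*Proof.* See Appendix A.4.

We also need a nonsmooth term to set estimates exactly to zero. Write $\phi'(f;w)$ for the one-sided directional derivative.

**Lemma 3.7.** *For every compact $\mathcal N\subset\mathcal F$ there is a Lipschitz function $\phi$, with $\phi+C\|\cdot\|^2$ convex for some $C$, such that*

$$\phi'(f;\tau+\nu)\ge\phi'(f;\tau)+\|\nu\|$$

*whenever $V$ is a hierarchical subspace, $f\in\mathcal N\cap V$, $\tau\in V$ and $\nu\perp_fV$.*

*Proof.* See Appendix A.5.

## 4 Asymptotic Results

### 4.1 Lower Bounds for All Convex Penalties

**Theorem 4.1 (Necessary condition).**

*(a) Let $K\ge3$ and $a>1$, or $a>3/4$ if $p=0$. Every neighborhood of $\mathcal Q_K(2,2a)$ contains an obstruction whose graphs are empty or consist of one path with two edges.*

*(b) For $\alpha>1$ there is $d_0(\alpha)$ such that, for $K>d\ge d_0$, every neighborhood of $\mathcal Q_K(d,\alpha)$ contains an obstruction made of pairwise models of degree at most $d$.*

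*Proof.* Part (a) follows from Example 3.4 and Lemmas 3.2 and 3.3.

For (b), choose $r\ge2$ and $t_2>1$ with $t_2r/(r-1)<\alpha$. In Lemma 3.5 we have $q<1$. We also have $tq<1$, since $tq$ is the slope of the concave map $u\mapsto\tanh(tu)$ at its positive fixed point. Hence $\Psi(t_2)<1/r$. Since $\Psi(t)\to1/r$ as $t\downarrow1$, some $t_1\in(1,t_2)$ has $\Psi(t_1)>\Psi(t_2)$.

Take $m=\lfloor(d+1)/r\rfloor$ and place the complete $r$-partite graph on $rm\le K$ nodes. For large $d$, the mean value theorem gives $a=t/((r-1)m)$ with $t\in(t_1,t_2)$ and $\Delta'(a)<0$. For large $d$ we also have

$$a\le\frac\alpha d,\qquad\bar a=\frac{t}{rm-1}>\frac1{rm-2}.$$

By (3.1), both conditions of Lemma 3.3 hold. Lemma 3.2 completes the proof. ∎

The graphs in (a) have no triangles, so the failure concerns the graph itself. For $K=3$ and $p=0$, the obstruction consists of twelve Markov chains and eight product distributions.

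### 4.2 A Penalty That Attains the Bound

Jia and Yu (2010) [6] showed, for the elastic net, that a strongly convex term can weaken an irrepresentable condition. The following construction uses $R$ to remove the condition on a whole region.

**Proposition 4.2.** *Let $\mathcal Q$ be a compact convex subset of a subspace $Z\subseteq\mathcal F$. Suppose $\nabla^2R(f)$ is positive definite on $Z$ for all $f\in\mathcal Q$. Then some finite convex penalty learns every model in a neighborhood of $\mathcal Q$.*

*Proof.* Let $P$ be the Euclidean projection onto $Z^\perp$. By compactness, the Hessian of $R(f)+M\|Pf\|^2$ is positive definite on $\mathcal Q$ for large $M$. It stays so on a compact convex neighborhood $\mathcal N$ of $\mathcal Q$. Take $\phi$ from Lemma 3.7. For small $\kappa>0$,

$$J(f)=R(f)+M\|Pf\|^2+\kappa\,\phi(f)$$

is convex and Lipschitz on $\mathcal N$. Extend it to a convex Lipschitz function on $\mathcal F$ by $f\mapsto\min_{g\in\mathcal N}\{J(g)+\Lambda\|f-g\|\}$, where $\Lambda$ is its Lipschitz constant.

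The set $\mathcal O=\{f\in\operatorname{int}\mathcal N:\|Pf\|<\kappa/(4M)\}$ is a neighborhood of $\mathcal Q$. Let $f^*\in\mathcal O$ and $V=V_{\mathcal A(f^*)}$. By (3.2) and Lemma 3.7,

$$J'(f;\tau+\nu)\ge J'(f;\tau)+\tfrac\kappa2\|\nu\|\qquad(f\in\mathcal O\cap V,\ \tau\in V,\ \nu\perp_fV).\tag{4.1}$$

We use the restricted-problem argument of [3, 11]. Let $\tilde f$ minimize $I_n=L_n+\lambda_nJ$ over $V$. Local strong convexity of $L_n$ and the Lipschitz bound on $J$ show that $\tilde f$ exists with probability tending to one and that $\|\tilde f-f^*\|=O_p(\lambda_n)$. Since $\nabla L_n(f^*)=o_p(\lambda_n)$, we have, uniformly over $\nu\perp_{\tilde f}V$,

$$\nabla L_n(\tilde f)\nu=\langle\tilde f-f^*,\nu\rangle_{\tilde f}+o_p(\lambda_n)\|\nu\|=o_p(\lambda_n)\|\nu\|.$$

Every direction has the form $\tau+\nu$ with $\tau\in V$ and $\nu\perp_{\tilde f}V$. By (4.1), with probability tending to one, all directions satisfy

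$$I_n'(\tilde f;\tau+\nu)\ge I_n'(\tilde f;\tau)+\lambda_n\big(\kappa/2-o_p(1)\big)\|\nu\|\ge0 .$$

So $\tilde f$ is the global minimizer, unique by strict convexity of $L_n$. It lies in $V$ and converges to $f^*$, so its cover equals $\mathcal A(f^*)$ with probability tending to one. ∎

**Theorem 4.3 (Sufficient condition).**

*(a) For $0<\alpha<1$ there is $d_0(\alpha)$ such that, for $d\ge d_0$ and every $K$, some finite convex penalty learns every model in a neighborhood of $\mathcal Q_K(d,\alpha)$.*

*(b) For every $K$, some finite convex penalty learns every model, of any order, that satisfies $\max_yP_f(y\mid X)\le e\,\min_yP_f(y\mid X)$ almost surely.*

*The penalties and the neighborhood may depend on $K$, $d$, $\alpha$, the basis functions and the law of $X$.*

*Proof.* For (a), apply Lemma 3.6 and Proposition 4.2 with $Z=W_0$.

The set in (b) is the unit ball of the norm $\operatorname{ess\,sup}_x(\max_yf-\min_yf)$, so it is compact and convex. On it $\bar f>-1$ almost surely. By (3.3), Proposition 4.2 applies with $Z=\mathcal F$. ∎

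**Corollary 4.4.** *Let $\alpha_c(K,d)$ be the supremum of the $\alpha$ for which some convex penalty learns every model in some neighborhood of $\mathcal Q_K(d,\alpha)$. Then*

$$\lim_{d\to\infty}\ \sup_{K>d}\,|\alpha_c(K,d)-1|=0 .$$

*Proof.* Combine Theorems 4.1(b) and 4.3(a). ∎

### 4.3 Comparison with SLasso

Without features, the SLasso penalty is $J_S(f)=\sum_vp_v\|f^{T_v}\|$. Here $p_v>0$, and $f^{T_v}$ collects the $f^\omega$ with $\omega\supseteq v$. Theorem 4.4 of [3] implies that if $J_S$ learns $f$, then

$$J_S'(f;\nu)\ge0\qquad\text{for all }\nu\perp_fV_{\mathcal A(f)}.\tag{4.2}$$

This is the dual norm condition stated there. Indeed, with $H$ the Fisher matrix, these $\nu$ are exactly the vectors with $\nu^{\mathcal A}=-H_{\mathcal{AA}}^{-1}H_{\mathcal{AA}^c}\nu^{\mathcal A^c}$.

**Theorem 4.5.** *Let $p=0$. There is $K_0$ such that, for $K\ge K_0$, $1\le d<K$ and any positive weights, every neighborhood of $\mathcal Q_K(d,5/K)$ contains a model that SLasso does not learn.*

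*Proof.* Suppose (4.2) holds on a neighborhood, which we may take to be permutation invariant. The condition is linear in the weights. After averaging over permutations, we may assume $p_v=w_{|v|}$.

Fix $\omega$ with $|\omega|=k\ge2$ and let $\mathcal A=\{v\neq\emptyset:v\not\supseteq\omega\}$. Let $f_0\in\mathcal Q_K(d,5/K)$ have no edge inside $\omega$, and write $\mathcal A_0$ for its cover. Under $f_0$, the responses in $\omega$ are independent given the others, with conditional means $\pi_i$. Therefore

$$\nu=\prod_{i\in\omega}(y_i-\pi_i)$$

is the residual of $y^\omega$ after Fisher projection onto $V_{\mathcal A}$.

Choose signs $s_v=\pm1$ with $s_v\nu^v=|\nu^v|$, and put $f_t=f_0-\sum_{v\in\mathcal A}t^{|v|}s_vy^v$. For small $t>0$ its cover is $\mathcal A$. Apply (4.2) at $f_t$ to the residual of $y^\omega$, and let $t\to0$. For $v\in\mathcal A\setminus\mathcal A_0$, the coordinate $v$ dominates $f_t^{T_v}$. We obtain

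$$w_k-\sum_{v\in\mathcal A\setminus\mathcal A_0}w_{|v|}|\nu^v|+\sum_{v\in\mathcal A_0}w_{|v|}\frac{f_0^{T_v}\cdot\nu^{T_v}}{\|f_0^{T_v}\|}\ \ge\ 0.\tag{4.3}$$

First take $f_0=0$, so that $\pi_i=1/2$. Then

$$w_k\ge\sum_{l=1}^{k-1}\binom kl2^{\,l-k}w_l\ge w_{k-1}.\tag{4.4}$$

Next take $k=\lfloor K/2\rfloor$, $d'=\min(d,k)\ge d/2$ and $a=5/(Kd)$. Let $f_0=ae_G$, where $G$ is a $d'$-regular bipartite graph between $\omega$ and $k$ other nodes. Then $\pi_i=\frac12\big(1+\tanh(a\sum_{j\sim i}\sigma_j)\big)$.

Each edge $ij$ with $i\in\omega$ gives a distinct set $v=(\omega\setminus\{i\})\cup\{j\}$ with $|\nu^v|\ge a\operatorname{sech}^2(5/K)$. So the first sum in (4.3) is at least $(5/4-o(1))w_k$.

For large $K$, all $\pi_i$ lie in $[1/3,2/3]$, and hence $|\nu^v|\le4(2/3)^k$ for $|v|\le2$. By (4.4), the second sum is at most $4K^3(2/3)^kw_k=o(w_k)$. This contradicts (4.3). ∎

The weights $p_v\propto2^{|v|}$ used in [3] already violate (4.4) at $k=4$, where it reads $16\ge23$. For $p=0$ and $K\ge4$, they therefore fail to recover the cover at models arbitrarily close to the uniform distribution.

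## 5 Concluding Remarks

For large $d$, a better convex penalty extends the range of SLasso from at most $\alpha=5/K$ to any fixed $\alpha<1$. No convex penalty reaches a fixed $\alpha>1$.

The constant $1$ refers to recovery of the cover, the criterion in Theorems 4.4 and 4.6 of [3]. If only false edges count, the proof of Theorem 4.1(b) with $r=2$ gives failure for $\alpha>2$, and we do not know the exact constant. The penalty of Theorem 4.3 is an existence result. We give no bound on its computational cost or on the size of the neighborhood. Infinite dimensional feature spaces are not treated.

The lower bounds concern a single likelihood fit with a nonrandom penalty. They do not cover data-dependent weights (Zou (2006) [16]), nonconvex penalties (Loh and Wainwright (2017) [9]), or procedures that threshold an estimate (Klivans and Meka (2017) [7], Vuffray et al. (2020) [12]). They show that some departure from the single convex-penalized likelihood fit is necessary.

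## Appendix A: Technical Proofs

### A.1 Proof of Lemma 3.2

Write $f_j$, $V_j$, $\nu_j$ for the members of $\mathcal T$, their subspaces and their normal vectors. Choose $\kappa>0$ so that the ball of radius $3\kappa$ in $W$ about each $f_j+\nu_j$ lies in the convex hull of $\mathcal T$. Choose $c,\gamma>0$ such that, for all $j$ and $g$,

$$\langle g,g\rangle_{f_j}\ge c\|g\|^2,\qquad\gamma(\|\nu_j\|+\kappa)\le c\kappa .$$

Choose $\eta\le\kappa$ so that the Fisher form is within $\gamma/2$ of its value at $f_j$, in operator norm, on the $\eta$-ball about each $f_j$.

Let $\mathcal E_j$ be the set of samples of size $n$ for which:

1. $\nabla^2L_n$ is within $\gamma$ of $\langle\cdot,\cdot\rangle_{f_j}$ throughout that ball;
2. $L_n$ has a minimizer $\tilde f_j$ over $V_j$ that lies in that ball;
3. $\nabla L_n(\tilde f_j)\nu_j<0$.

Under $f_j$, the first two conditions hold with probability tending to one, and $\tilde f_j-f_j=O_p(n^{-1/2})$. Since $\nu_j\perp_{f_j}V_j$,

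$$\sqrt n\,\nabla L_n(\tilde f_j)\nu_j=\sqrt n\,\nabla L_n(f_j)\nu_j+o_p(1).$$

The limit is a nondegenerate centered normal, so $P_{f_j}(\mathcal E_j)\to1/2$. It suffices to show that, for each $n$, some $\mathcal E_j$ is disjoint from $\mathcal S_n(f_j)$.

Suppose not. For each $j$, pick a sample in the intersection and a corresponding estimate $\hat f_j\in V_j$ within $\eta$ of $f_j$. Fix $j$ maximizing the finite number $J_n(\hat f_j)$, and let $L_n$ refer to the $j$th sample. By quasi-convexity, $J_n\le J_n(\hat f_j)$ on the convex hull of the estimates. Comparing support functions shows that this hull contains the ball of radius $2\kappa$ in $W$ about $f_j+\nu_j$.

Put $\delta=\hat f_j-\tilde f_j\in V_j$ and $w=\nu_j-\kappa\delta/\|\delta\|$, with $w=\nu_j$ if $\delta=0$. Then $\hat f_j+w$ lies in the hull, and $\langle\delta,w\rangle_{f_j}\le-c\kappa\|\delta\|$. Since $\nabla L_n(\tilde f_j)$ vanishes on $V_j$,

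$$\nabla L_n(\hat f_j)w\le\nabla L_n(\tilde f_j)\nu_j-c\kappa\|\delta\|+\gamma\|\delta\|(\|\nu_j\|+\kappa)<0 .$$

A small step along $w$ lowers $L_n$ and does not raise $J_n$. This contradicts the optimality of $\hat f_j$, whatever $\lambda$ was used. ∎

### A.2 Proof of Lemma 3.3

Consider the functions

$$g=\psi_l\sum_{i\in T}\sigma_i\quad(T=U,\ 0\le l\le p),\qquad g=\psi_l\,\sigma_c\sum_{i\in T}\sigma_i\quad(T=U\setminus\{c\},\ 1\le l\le p).$$

Let $\mathcal B_1$ be the convex hull of their images under the symmetries. Averaging over flips shows that $\mathcal B_1$ contains all $\pm\psi_l\sigma_i$, and all $\pm\psi_l\sigma_i\sigma_j$ with $l\ge1$. These span a complement of $W_0$ in $W$.

Let $\mathcal T$ consist of the images of $ae_G$ and of the models $\varepsilon g$. Each $z\in\operatorname{int}\mathcal B$ lies in $(1-2s)\mathcal B$ for some $s>0$. The convex hull of $\mathcal T$ then contains $z+s\mathcal B+s\varepsilon\mathcal B_1$, and hence a ball in $W$ about $z$ with radius proportional to $\varepsilon$.

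The symmetries preserve Fisher orthogonality. So it suffices to find, for $f=ae_G$ and for each $f=\varepsilon g$, a nonzero $\nu\perp_fV_f$ in $W$ with $f+\nu=z+O(\varepsilon^2)$, where $z\in\operatorname{int}\mathcal B$ does not depend on $\varepsilon$.

*The case $f=ae_G$.* Put $e'=e_U-e_G$ and $\rho=\operatorname{Cov}_f(e',e_G)/\operatorname{Var}_f(e_G)$. Then

$$\Delta'(a)=\operatorname{Var}_f(e_G)\,(1/m_1-\rho/m_0),$$

so $\rho>m_0/m_1$. The function $e'-\rho e_G$ is uncorrelated with $e_G$. By edge-transitivity it is uncorrelated with each edge term, and by the global flip it is uncorrelated with each $\sigma_i$. Neither it nor $f$ depends on $x$, so it is orthogonal to $V_f$. Take $\nu=\frac a{1+\rho}(e'-\rho e_G)$. Then $f+\nu=\frac a{1+\rho}e_U$, which lies in $\operatorname{int}\mathcal B$ because $a/(1+\rho)<\bar a$.

*The case $f=\varepsilon g$.* Take $z=e_T/(|T|-1)$. We have

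$$z\sum_{i\in T}\sigma_i=\sum_{i\in T}\sigma_i+\text{a combination of products of three distinct spins in }T.$$

Represent $\tau\in V_f$ with mean zero given $X$ under uniform spins. Then $E_0[z\tau]=0$, because $g$ has no edge inside $T$. The display gives $E_0[zg\tau]=E_0[g\tau]$, because $\tau$ is pairwise. Expanding in $\varepsilon$,

$$\langle z-\varepsilon g,\tau\rangle_{\varepsilon g}=\varepsilon E_0[zg\tau]-\varepsilon E_0[g\tau]+O(\varepsilon^2)\|\tau\|=O(\varepsilon^2)\|\tau\|.$$

Let $\nu$ be the residual of $z-\varepsilon g$ after Fisher projection onto $V_f$. Then $f+\nu=z+O(\varepsilon^2)$, and $\nu\ne0$ for small $\varepsilon$. ∎

### A.3 Proof of Lemma 3.5

Let $a=t/((r-1)m)$. Let $S_k$ be the sum of the spins in part $k$, and put $u_k=S_k/m$ and $S=\sum_kS_k$. Let $I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u)$. By Stirling's formula, the probability of $(u_1,\dots,u_r)$ is proportional, up to polynomial factors, to $e^{m\Phi}$, where

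$$\Phi=\sum_k\Big(\frac{tu_k^2}2-I(u_k)\Big)-\frac t{2(r-1)}\sum_{k<l}(u_k-u_l)^2 .$$

The only maximizers are $\pm(u,\dots,u)$. The complement of any neighborhood of them has exponentially small probability.

A spin in part $k$ has conditional mean $t_k=\tanh(a(S-S_k))$ given all other spins. The edge correlation is therefore $E[t_1u_2]$, and the non-edge correlation is $\mu=E[t_1u_1]\to u^2$. Symmetrizing in parts 1 and 2 gives

$$2m\Delta=E\big[(t_2-t_1)(S_1-S_2)\big]=a\,E\big[\operatorname{sech}^2(\xi)(S_1-S_2)^2\big],$$

where $\xi$ lies between $a(S-S_1)$ and $a(S-S_2)$. In particular $\Delta\ge0$. Expanding the square gives

$$\frac{E(S_1-S_2)^2}{2m}=1-\mu-m\Delta\in[0,2].$$

Since $\operatorname{sech}^2\xi$ concentrates exponentially at $q$,

$$m\Delta=\frac{tq}{r-1}\,(q-m\Delta)+o(1).$$

Solving for $m\Delta$ proves the lemma. ∎

### A.4 Proof of Lemma 3.6

Write $f=\frac12\sigma^T\Theta\sigma$, with $\Theta$ symmetric and zero on the diagonal. Constants $C$ and $O(\cdot)$ bounds depend only on $\alpha$.

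*Step 1: a recursion.* We use the telescoping argument of Weitz (2006) [13]. Let $U\subseteq\Omega$, and let $c\in\mathbb R^U$ satisfy $|c_k|+\sum_{l\in U}|\theta_{kl}|\le\alpha$ for all $k\in U$. For $\beta\in[0,1]$, consider the Ising model on $U$ with couplings $\beta\theta_{kl}$ and fields $h_k+\beta c_k$. Put $F_i^{U,c}(\beta,h)=\operatorname{artanh}E\sigma_i$.

Changing $\sigma_i$ from $+1$ to $-1$ changes the field on each other node $j$ by $-2\beta\theta_{ij}$. Making these changes one node at a time gives

$$F_i^{U,c}=h_i+\beta c_i+\sum_{j\in U\setminus i}\varphi_{ij}\big(\beta,F_j^{U\setminus i,\,c^{(j)}}\big),\qquad c^{(j)}_k=c_k+\operatorname{sign}(k-j)\,\theta_{ik},\tag{A.1}$$

where $\operatorname{sign}0=0$ and

$$\varphi_{ij}(\beta,F)=\frac12\log\frac{\cosh(F+\beta\theta_{ij})}{\cosh(F-\beta\theta_{ij})}=\frac{\beta\theta_{ij}}2\int_{-1}^1\tanh(F+s\beta\theta_{ij})\,ds .$$

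Each $c^{(j)}$ is admissible on $U\setminus i$. The integral shows that $|\partial_F\varphi_{ij}|\le|\theta_{ij}|$, and that all partial derivatives of order at most four are bounded by $C|\theta_{ij}|$.

*Step 2: derivative bounds.* Let $|F|_n$ be the sum of the absolute values of all ordered $n$th partial derivatives of $F$ in $(\beta,h)$, at $h=0$. Let $a_n$ be the supremum of $|F_i^{U,c}|_n$ over $U,c,i,\beta$. It is finite by compactness. The chain rule in (A.1) gives

$$a_n\le2+\alpha\big(a_n+Q_n(a_1,\dots,a_{n-1})\big),\qquad1\le n\le4,$$

for polynomials $Q_n$ that do not depend on $K$ or $\Theta$. Since $\alpha<1$, induction gives $a_n\le C$.

Let $b_n$ be the corresponding supremum of $|\partial_{h_l}F_i^{U,c}|_n$ over $l\ne i$, for $0\le n\le3$. In (A.1), the term $j=l$ contributes at most $C|\theta_{il}|\le C/d$. For $j\ne l$, apply the product rule to $\partial_F\varphi_{ij}\cdot\partial_{h_l}F_j$. This gives

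$$b_n\le C/d+\alpha\Big(b_n+C\sum_{k<n}b_k\Big),$$

so $b_n\le C/d$. Both sets of bounds pass to $E\sigma_i=\tanh F_i$.

Take $U=\Omega$ and $c=0$. Let $\Sigma$ be the covariance matrix and $\kappa_{ijkl}$ the fourth cumulants under $\beta f$. These are the first and third derivatives of $E\sigma_i$ in $h$. Hence

$$\sum_j|\Sigma_{ij}|+\sum_{j,k,l}|\kappa_{ijkl}|\le C,\qquad\sum_{k,l}\big(|\kappa_{ijkl}|+|\partial_\beta\kappa_{ijkl}|\big)\le\frac Cd\quad(i\ne j).\tag{A.2}$$

*Step 3: comparison with a Gaussian covariance.* Odd moments vanish, so

$$\operatorname{Cov}(\sigma_i\sigma_j,\sigma_k\sigma_l)=\Sigma_{ik}\Sigma_{jl}+\Sigma_{il}\Sigma_{jk}+\kappa_{ijkl}.\tag{A.3}$$

Thus $\partial_\beta\Sigma-\Sigma\Theta\Sigma$ has entries $\frac12\sum_{k,l}\theta_{kl}\kappa_{ijkl}$. By (A.2) and $|\theta_{kl}|\le1/d$, this symmetric matrix has absolute row sums, and hence operator norm, $O(1/d)$.

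The matrix $\Gamma=(I-\beta\Theta)^{-1}$ has norm at most $1/(1-\alpha)$ and satisfies $\partial_\beta\Gamma=\Gamma\Theta\Gamma$. It equals $\Sigma$ at $\beta=0$. By Gronwall's inequality, $\Sigma-\Gamma$ and its derivative in $\beta$ have operator norm $O(1/d)$ on $[0,1]$.

Let $g=\frac12\sigma^TB\sigma\in W_0$, with $B$ symmetric, zero on the diagonal and of Frobenius norm one. By (A.3),

$$\operatorname{Var}_{\beta f}(g)=\tfrac12\operatorname{tr}(B\Sigma B\Sigma)+\tfrac14\sum_{i\ne j,\,k\ne l}B_{ij}B_{kl}\,\kappa_{ijkl}.$$

The last term is a quadratic form in a symmetric matrix indexed by off-diagonal pairs. By the row sum bound in (A.2), it and its derivative in $\beta$ are $O(1/d)$.

Let $\mu_k\in[-\alpha,\alpha]$ be the eigenvalues of $\Theta$, and let $\tilde B$ represent $B$ in an orthonormal eigenbasis. By (3.3),

$$\begin{aligned}\nabla^2R(f)[g,g]&=\frac12\frac d{d\beta}\big\{\beta\operatorname{tr}(B\Gamma B\Gamma)\big\}\Big|_{\beta=1}+O(1/d)\\&=\frac12\sum_{k,l}\tilde B_{kl}^2\,\frac{1-\mu_k\mu_l}{(1-\mu_k)^2(1-\mu_l)^2}+O(1/d)\ \ge\ \frac{1-\alpha^2}{32}-\frac Cd .\end{aligned}$$

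This is positive for large $d$, uniformly in $K$. ∎

### A.5 Proof of Lemma 3.7

We use the following case of a theorem of Güntürk and Thao (2019) [5]. Given finitely many subspaces of a finite dimensional inner product space, there is $C$ with this property: if each $w_{t+1}$ is the orthogonal projection of $w_t$ onto one of the subspaces, then $\sum_t|w_{t+1}-w_t|\le C|w_0|$.

Fix $g\in\mathcal N$. Apply the theorem to the hierarchical subspaces, with the inner product $\langle\cdot,\cdot\rangle_g$. Let $N_g(w)$ be the supremum of the lengths of such paths starting at $w$. It is a finite-valued supremum of seminorms, and so it is a seminorm. Paths that begin by projecting onto $V$ show that

$$N_g(\tau+\nu)\ge N_g(\tau)+\langle\nu,\nu\rangle_g^{1/2}\qquad(\tau\in V,\ \nu\perp_gV).$$

If instead $\nu\perp_fV$, its $g$-projection onto $V$ has norm $o(1)\|\nu\|$ as $f\to g$. Since $N_g$ is Lipschitz, we can rescale it and find a closed ball $O_g$ about $g$ such that, for every hierarchical $V$,

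$$N_g(\tau+\nu)\ge N_g(\tau)+\|\nu\|\qquad(f\in O_g,\ \tau\in V,\ \nu\perp_fV).\tag{A.4}$$

Shrink $O_g$ so that it meets only those hierarchical subspaces that contain $g$.

Choose a smooth $\zeta\ge0$ that equals $1$ near $0$ and vanishes above half the minimum of $D(\cdot,g)$ on the boundary of $O_g$. Put $\chi_g(f)=\zeta(D(f,g))$ on $O_g$, and $\chi_g=0$ elsewhere. This function is smooth. If $f\in V\cap O_g$, then $f-g\in V$. So (3.2) shows that, at every $f\in V$, the derivative of $\chi_g$ vanishes along each $\nu\perp_fV$.

By compactness, there are finitely many points $g$ with $\sum_g\chi_g\ge1$ on $\mathcal N$. Set $\phi=\sum_g\chi_gN_g$. For $f$, $\tau$, $\nu$ as in the lemma, apply (A.4) to $f+t\tau$ and $t\nu$, and let $t\downarrow0$. With the product rule, this gives

$$\phi'(f;\tau+\nu)-\phi'(f;\tau)\ge\sum_g\chi_g(f)\|\nu\|\ge\|\nu\|.$$

Finally, $N_g$ is the maximum of a bounded family of linear forms $\ell$. Hence $\chi_gN_g$ is the maximum of the functions $\chi_g\ell$, whose gradients and Hessians are uniformly bounded. So $\phi$ is Lipschitz, and $\phi+C\|\cdot\|^2$ is convex for large $C$. ∎
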